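# A Short Proof of Pareto Robust Optimality in Allocation with Costly Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal must hand one good to one of several agents. She cannot use money, but she can pay to verify an agent's report of the value he would create for her. Bayrak, Koçyiğit, Kuhn and Pınar study this problem under distributional ambiguity, for ex-post incentive compatible mechanisms, types in compact nonnegative intervals and positive verification costs. They show that explicit favored-agent mechanisms are Pareto robustly optimal for support-only ambiguity sets, and for Markov ambiguity sets (with nondegenerate interior mean intervals) with and without independent types. Their proofs run a separate induction over a partition of the type space for each ambiguity set. We derive all three theorems, under the same assumptions, from one short argument that uses neither partitions nor induction. For each scenario we construct a curve of product distributions that ends at that scenario. Along this curve, the expected gain of any weakly dominating mechanism is a polynomial that vanishes on an interval, and hence everywhere. For the support-only set and the set with independent types, the argument yields an entire interval of Pareto robustly optimal thresholds.

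*Key words:* mechanism design; costly verification; distributionally robust optimization; Pareto robust optimality

## 1. Introduction

Suppose that a principal ("she") owns a good that several agents would like to have. Each agent ("he") privately knows his type, which is the value the principal obtains by giving the good to him. Payments are ruled out, but the principal can inspect a reported type at a cost. Her payoff is the type of the recipient net of inspection costs.

When the types are independent and their densities are known, Ben-Porath et al. [2] show that a *favored-agent mechanism* is optimal. Such a mechanism gives the good to a designated agent without inspection, unless some rival's report, net of his inspection cost, clears a threshold. In that event, an agent with the highest net report is inspected and receives the good.

Bayrak et al. [1] assume instead that the type distribution is only known to lie in an ambiguity set. Many mechanisms then maximize the worst-case expected payoff. They therefore ask for a *Pareto robustly optimal* one, that is, a worst-case optimal mechanism that cannot be improved under one admissible distribution without being harmed under another. Their main results [1, Theorems 2, 4 and 6] exhibit a favored-agent mechanism with this property for each of three ambiguity sets.

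Worst-case optimality is the easy part of these results. To exclude domination, [1] develop a technique called spatial induction. With $I$ agents, they cut the type space into $2I+1$, $2I+2$ or $3I-1$ cells, depending on the ambiguity set. They then solve auxiliary optimization problems cell by cell, keeping track of the allocations that any dominating mechanism is forced to make.

Our proof never determines these allocations. Its idea is as follows. Suppose that some mechanism weakly dominates the favored-agent mechanism, and fix any scenario $\boldsymbol t$. Choose a second scenario $\boldsymbol u$ in which the favored agent has the highest type and this type is close to the threshold. Let each agent $i$ independently have type $t_i$ with probability $\varepsilon$ and type $u_i$ otherwise. For small $\varepsilon$, the favored-agent mechanism maximizes the expected payoff under this distribution, so the two mechanisms must tie. But the difference of their expected payoffs is a polynomial in $\varepsilon$. They therefore also tie at $\varepsilon=1$, which means that they earn the same in scenario $\boldsymbol t$.

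This paper makes the following contributions, all within the model of [1].

1. We prove a single payoff equivalence result (Proposition 1) and deduce the three Pareto robust optimality theorems of [1] from it in a few lines each. No external result on mechanism design is used.
2. The proof covers any number of agents, and it needs no separate argument when several agents qualify as the favored agent.
3. For support-only ambiguity sets and for Markov ambiguity sets with independent types, we obtain an interval of Pareto robustly optimal thresholds, with a prescribed tie-breaking rule at each endpoint. The threshold of [1] is the left endpoint.

*Literature Review.* Costly verification goes back to Townsend [12], and the multi-agent model without transfers is due to Ben-Porath et al. [2]. Erlanson and Kleiner [5] give a simpler proof of the Bayesian optimality result of [2]. Hu and Li [6] characterize Bayesian optimal mechanisms in a more general model through mean-preserving scores, which for a single good take the form $\max\{t_i-c_i,\nu_i\}$. Our Lemma 1 is a version of this known Bayesian result, and we claim no novelty for it. We prove it directly for arbitrary marginals. The proof absorbs the inspection costs into such scores, in the manner of the analysis of Pandora's problem by Kleinberg et al. [9]. Chen et al. [4] derive worst-case optimal mechanisms when only the mean types are known.

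Pareto robust optimality was introduced by Iancu and Trichakis [7]. Börgers et al. [3] study undominated mechanisms, and Kambhampati [8] refines the maxmin criterion on finite type spaces by means of lexicographic beliefs, which are related to the trembles of Selten [11]. Deducing undominatedness from Bayesian optimality is a classical device of decision theory (Wald [13]). Our polynomial step is the standard argument for the completeness of the binomial family, in the sense of Lehmann and Scheffé [10].

The closest work is [1], which to our knowledge contains the only previous proofs of its three theorems. We take from it the goal of proving payoff equivalence, the elementary worst-case bounds, and the use of two-point mixtures for Markov ambiguity sets. Our contribution is to replace spatial induction by the curve of product distributions described above.

Section 2 sets up the model and states the two general results. Sections 3, 4 and 5 apply them to the three ambiguity sets, and Section 6 concludes. Complete proofs appear in the appendix.

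*Notation.* We write $\boldsymbol t_{-i}$ for the vector $\boldsymbol t$ with its $i$th entry removed, and $\delta_s$ for the Dirac distribution at $s$. Tildes mark random variables. The set of all Borel probability distributions on $\mathcal T$ is $\mathcal P_0(\mathcal T)$. A *product distribution* is one under which the types are mutually independent. We abbreviate $\mathbb E_{\mathbb P}[f(\tilde{\boldsymbol t})]$ by $\mathbb E_{\mathbb P}[f]$.

## 2. Problem Statement and Preliminaries

There are $I\ge 2$ agents, indexed by $\mathcal I=\{1,\dots,I\}$. Agent $i$ has a type $t_i\in\mathcal T_i=[\underline t_i,\overline t_i]$, where $0\le\underline t_i<\overline t_i<\infty$, and inspecting him costs $c_i>0$. The elements of $\mathcal T=\prod_i\mathcal T_i$ are called scenarios.

A mechanism $(\boldsymbol p,\boldsymbol q)$ consists of Borel functions $p_i,q_i:\mathcal T\to[0,1]$, $i\in\mathcal I$. Here $p_i$ is the probability that agent $i$ receives the good, and $q_i$ is the probability that he receives it and is inspected. The feasible set $\mathcal X$ consists of the mechanisms that satisfy

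$$q_i(\boldsymbol t)\le p_i(\boldsymbol t),\qquad \sum_{j\in\mathcal I}p_j(\boldsymbol t)\le 1,\tag{FC}$$

$$p_i(s,\boldsymbol t_{-i})\ge p_i(\boldsymbol t)-q_i(\boldsymbol t)\tag{IC}$$

for all $i\in\mathcal I$, $\boldsymbol t\in\mathcal T$ and $s\in\mathcal T_i$. The ex-post incentive constraint (IC) says that an agent of type $s$ gains nothing by reporting $t_i$, given that a detected liar loses the good.

The payoff of a feasible mechanism is

$$\pi(\boldsymbol t)=\sum_{i\in\mathcal I}\big(p_i(\boldsymbol t)t_i-q_i(\boldsymbol t)c_i\big)\ \le\ \max_{i\in\mathcal I}t_i.\tag{1}$$

Throughout, $\pi$ denotes the payoff of $(\boldsymbol p,\boldsymbol q)$ and $\pi^\star$ that of $(\boldsymbol p^\star,\boldsymbol q^\star)$. Given an ambiguity set $\mathcal P\subseteq\mathcal P_0(\mathcal T)$, the principal solves

$$z^\star=\sup_{(\boldsymbol p,\boldsymbol q)\in\mathcal X}\ \inf_{\mathbb P\in\mathcal P}\ \mathbb E_{\mathbb P}[\pi].\tag{MDP}$$

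**Definition 1 (Pareto Robust Optimality).** Consider two feasible mechanisms. We say that $(\boldsymbol p,\boldsymbol q)$ *weakly dominates* $(\boldsymbol p^\star,\boldsymbol q^\star)$ if $\mathbb E_{\mathbb P}[\pi]\ge\mathbb E_{\mathbb P}[\pi^\star]$ for all $\mathbb P\in\mathcal P$. It *dominates* $(\boldsymbol p^\star,\boldsymbol q^\star)$ if, in addition, one of these inequalities is strict. An optimal solution of (MDP) is *Pareto robustly optimal* if no feasible mechanism dominates it.

We say that $(\boldsymbol p^\star,\boldsymbol q^\star)$ has the *payoff equivalence property* if every feasible mechanism that weakly dominates it satisfies $\pi=\pi^\star$ on all of $\mathcal T$. An optimal mechanism with this property is clearly Pareto robustly optimal.

**Definition 2 (Favored-Agent Mechanism).** Fix a favored agent $i^\star\in\mathcal I$ and a threshold $\nu^\star\in\mathbb R$, and let $y(\boldsymbol t)=\max_{j\ne i^\star}(t_j-c_j)$. A *favored-agent mechanism* acts as follows.

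- **(i)** If $y(\boldsymbol t)<\nu^\star$, agent $i^\star$ receives the good without inspection.
- **(ii)** If $y(\boldsymbol t)>\nu^\star$, the lowest-indexed maximizer of $t_i-c_i$ over $\mathcal I$ receives the good and is inspected.

The mechanism is of *type (i)* if all scenarios with $y(\boldsymbol t)=\nu^\star$ are assigned to case (i), and of *type (ii)* if they are all assigned to case (ii). We only consider these two types.

The payoff of a favored-agent mechanism $(\boldsymbol p^\star,\boldsymbol q^\star)$ satisfies

$$\pi^\star(\boldsymbol t)=t_{i^\star}\ \text{ in case (i)},\qquad \pi^\star(\boldsymbol t)=\max\{t_{i^\star}-c_{i^\star},\,y(\boldsymbol t)\}\ge\nu^\star\ \text{ in case (ii)}.\tag{2}$$

Which case applies depends only on $\boldsymbol t_{-i^\star}$. The difference $p_i^\star-q_i^\star$ is zero for $i\neq i^\star$ and is the indicator of case (i) for $i=i^\star$, so it never depends on $t_i$. This gives (IC), and hence favored-agent mechanisms are feasible.

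We first recall when such a mechanism is optimal for a known distribution $\mathbb P$. Define

$$h_i(\nu)=\mathbb E_{\mathbb P}\big[\max\{\tilde t_i-c_i,\nu\}-\tilde t_i\big],\qquad i\in\mathcal I.$$

Each $h_i$ is continuous and nondecreasing.

**Lemma 1 (Bayesian Optimality; cf. [2, 5, 6]).** *Let $\mathbb P$ be a product distribution on $\mathcal T$, and let $\nu\ge0$ satisfy $h_{i^\star}(\nu)=0$ and $h_j(\nu)\ge0$ for all $j\ne i^\star$. Then any favored-agent mechanism with favored agent $i^\star$ and threshold $\nu$ maximizes $\mathbb E_{\mathbb P}[\pi]$ over $\mathcal X$.*

The next proposition turns this statement about expectations into a statement about every single scenario.

**Proposition 1 (Payoff Equivalence).** *Let $\mathcal B=\prod_i(\alpha_i,\beta_i)\subseteq\mathcal T$ be a nonempty open box, and set $\alpha=\max_i\alpha_i$. Let $(\boldsymbol p^\star,\boldsymbol q^\star)$ be a favored-agent mechanism with favored agent $i^\star$ that is of type (i) with $\nu^\star\in[\alpha,\beta_{i^\star})$ or of type (ii) with $\nu^\star\in(\alpha,\beta_{i^\star}]$. If $(\boldsymbol p,\boldsymbol q)\in\mathcal X$ satisfies $\mathbb E_{\mathbb P}[\pi]\ge\mathbb E_{\mathbb P}[\pi^\star]$ for every product distribution $\mathbb P$ on $\mathcal T$ with mean in $\mathcal B$, then $\pi=\pi^\star$ on $\mathcal T$.*

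## 3. Support-Only Ambiguity Sets

We begin with a principal who knows only the type space, so that $\mathcal P=\mathcal P_0(\mathcal T)$. Here Proposition 1 applies with $\mathcal B$ equal to the interior of $\mathcal T$.

**Theorem 1.** *Let $\mathcal P=\mathcal P_0(\mathcal T)$, and consider a favored-agent mechanism with $i^\star\in\arg\max_i\underline t_i$.*

- *(a) If $\nu^\star\ge\underline t_{i^\star}$, it is optimal in (MDP), and $z^\star=\underline t_{i^\star}$.*
- *(b) If it is of type (i) with $\nu^\star\in[\underline t_{i^\star},\overline t_{i^\star})$ or of type (ii) with $\nu^\star\in(\underline t_{i^\star},\overline t_{i^\star}]$, it has the payoff equivalence property and is Pareto robustly optimal.*

Type (i) with $\nu^\star=\underline t_{i^\star}$ is [1, Theorem 2].

We illustrate the argument with two agents. Let $\mathcal T_1=[1,2]$, $\mathcal T_2=[0,4]$ and $c_1=c_2=1$, and take the type (i) mechanism with $i^\star=1$ and $\nu^\star=1$. In scenario $\boldsymbol t=(1,2)$ it earns $1$ although agent 2 is worth $2$, so one might hope to improve it there.

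Let $\boldsymbol u=(\tfrac32,\tfrac12)$, and let each agent independently have type $t_i$ with probability $\varepsilon$ and type $u_i$ otherwise. For $\nu=(3-\varepsilon)/2$ we find $h_1(\nu)=0$ and $h_2(\nu)=1-2\varepsilon$. The thresholds $\nu$ and $\nu^\star$ lead to the same decisions in the four possible scenarios, so by Lemma 1 the mechanism is Bayesian optimal for all $\varepsilon\le\tfrac12$. The expected gain of a weakly dominating mechanism is thus a polynomial of degree at most two that vanishes on $[0,\tfrac12]$. It must also vanish at $\varepsilon=1$, even though the favored-agent mechanism is no longer Bayesian optimal there.

**Remark 1.** The tie-breaking rules at the endpoints in Theorem 1(b) cannot be dropped. In the above instance, the two mechanisms with threshold $1$ differ only when $t_2=2$, where type (i) earns $t_1$ and type (ii) earns $1$. Hence type (ii) is dominated. The two mechanisms with threshold $2$ differ only when $t_2=3$, where type (i) earns $t_1$ and type (ii) earns $2$. Hence type (i) is dominated. $\square$

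## 4. Markov Ambiguity Sets

Next, suppose that the principal also has bounds on the expected types:

$$\mathcal P=\big\{\mathbb P\in\mathcal P_0(\mathcal T):\ \mathbb E_{\mathbb P}[\tilde t_i]\in[\underline\mu_i,\overline\mu_i]\ \ \forall i\in\mathcal I\big\}.\tag{3}$$

As in [1], we assume here and in Section 5 that $\underline t_i<\underline\mu_i<\overline\mu_i<\overline t_i$ for all $i$. We write $\mathcal M=\prod_i(\underline\mu_i,\overline\mu_i)$.

**Theorem 2.** *Let $\mathcal P$ be given by (3), and consider a favored-agent mechanism with $i^\star\in\arg\max_i\underline\mu_i$.*

- *(a) If $\nu^\star\ge\overline t_{i^\star}$, it is optimal in (MDP), and $z^\star=\underline\mu_{i^\star}$.*
- *(b) If it is of type (ii) with $\nu^\star=\overline t_{i^\star}$, it has the payoff equivalence property and is Pareto robustly optimal.*

Part (b) is [1, Theorem 4]. It holds because $\mathcal M$ contains a scenario in which the favored-agent mechanism already attains the upper bound in (1). Any other scenario can be mixed into this one with a small weight without violating the mean bounds. Weak dominance under (3) therefore implies weak dominance in every scenario, and Proposition 1 again applies on the interior of $\mathcal T$.

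## 5. Markov Ambiguity Sets with Independent Types

Finally, suppose that the types are also known to be independent:

$$\mathcal P=\big\{\mathbb P\in\mathcal P_0(\mathcal T):\ \mathbb P\text{ is a product distribution},\ \ \mathbb E_{\mathbb P}[\tilde t_i]\in[\underline\mu_i,\overline\mu_i]\ \ \forall i\in\mathcal I\big\}.\tag{4}$$

Now Proposition 1 applies directly with $\mathcal B=\mathcal M$.

**Theorem 3.** *Let $\mathcal P$ be given by (4), and consider a favored-agent mechanism with $i^\star\in\arg\max_i\underline\mu_i$.*

- *(a) If $\nu^\star\ge\underline\mu_{i^\star}$, it is optimal in (MDP), and $z^\star=\underline\mu_{i^\star}$.*
- *(b) If it is of type (i) with $\nu^\star\in[\underline\mu_{i^\star},\overline\mu_{i^\star})$ or of type (ii) with $\nu^\star\in(\underline\mu_{i^\star},\overline\mu_{i^\star}]$, it has the payoff equivalence property and is Pareto robustly optimal.*

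Type (i) with $\nu^\star=\underline\mu_{i^\star}$ is [1, Theorem 6].

**Remark 2.** In [1], the proof of that theorem is written out when $\arg\max_i\underline\mu_i$ is a singleton. For ties, the reader is referred to the argument for (3), which raises $\underline\mu_{i^\star}$ slightly. Under (4) this perturbation also moves the threshold, so it needs extra care. The issue does not arise here, because Proposition 1 allows ties among the $\alpha_i$. $\square$

## 6. Conclusions

The three Pareto robust optimality theorems of [1] have a common explanation. Every scenario is the endpoint of a polynomial curve of product distributions, on an initial segment of which the favored-agent mechanism is Bayesian optimal. The incentive constraints on competing mechanisms enter only through one inequality in the proof of Lemma 1. It would be interesting to know whether the same approach works in variants of the model with several goods or limited penalties.

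## References

[1] Bayrak Hİ, Koçyiğit Ç, Kuhn D, Pınar MÇ (2025) Distributionally robust optimal allocation with costly verification. *Operations Research*, doi:10.1287/opre.2022.0662. Theorem numbers refer to arXiv:2211.15122.

[2] Ben-Porath E, Dekel E, Lipman BL (2014) Optimal allocation with costly verification. *American Economic Review* 104(12):3779–3813.

[3] Börgers T, Li J, Wang K (2024) Undominated mechanisms. Working paper.

[4] Chen YC, Hu G, Yang X (2022) Information design in allocation with costly verification. arXiv:2210.16001.

[5] Erlanson A, Kleiner A (2019) A note on optimal allocation with costly verification. *Journal of Mathematical Economics* 84:56–62.

[6] Hu G, Li Y (2026) Vertical assignment with costly verification. arXiv:2612.01204.

[7] Iancu DA, Trichakis N (2014) Pareto efficiency in robust optimization. *Management Science* 60(1):130–147.

[8] Kambhampati A (2026) Lexicographic robustness and the efficiency of optimal mechanisms. arXiv:2604.06105.

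[9] Kleinberg R, Waggoner B, Weyl EG (2016) Descending price optimally coordinates search. *Proceedings of the 2016 ACM Conference on Economics and Computation*.

[10] Lehmann EL, Scheffé H (1950) Completeness, similar regions, and unbiased estimation: Part I. *Sankhyā* 10(4):305–340.

[11] Selten R (1975) Reexamination of the perfectness concept for equilibrium points in extensive games. *International Journal of Game Theory* 4(1):25–55.

[12] Townsend RM (1979) Optimal contracts and competitive markets with costly state verification. *Journal of Economic Theory* 21(2):265–293.

[13] Wald A (1950) *Statistical Decision Functions* (Wiley, New York).

## Appendix. Proofs

**Proof of Lemma 1.** Fix $(\boldsymbol p,\boldsymbol q)\in\mathcal X$ and set $w_i(s)=\max\{s-c_i,\nu\}-(s-c_i)$. Then $w_i\ge0$ and $\mathbb E[w_i(\tilde t_i)]=c_i+h_i(\nu)\ge c_i$. Let $\tilde s_i$ be a copy of $\tilde t_i$ that is independent of $\tilde{\boldsymbol t}$. We have

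$$
\begin{aligned}
c_i\,\mathbb E\big[p_i(\tilde{\boldsymbol t})-q_i(\tilde{\boldsymbol t})\big]
&\le\mathbb E\big[w_i(\tilde s_i)\big(p_i(\tilde{\boldsymbol t})-q_i(\tilde{\boldsymbol t})\big)\big]\\
&\le\mathbb E\big[w_i(\tilde s_i)\,p_i(\tilde s_i,\tilde{\boldsymbol t}_{-i})\big]
=\mathbb E\big[w_i(\tilde t_i)\,p_i(\tilde{\boldsymbol t})\big].
\end{aligned}
$$

The first inequality uses $p_i\ge q_i$ and the independence of $\tilde s_i$, the second uses (IC), and the equality holds because $\mathbb P$ is a product distribution. Since $\pi=\sum_i\big(p_i\,(t_i-c_i)+c_i\,(p_i-q_i)\big)$, it follows that

$$\mathbb E[\pi]\le\mathbb E\Big[\sum_{i\in\mathcal I}p_i(\tilde{\boldsymbol t})\max\{\tilde t_i-c_i,\nu\}\Big]\le\mathbb E\big[\max\{\tilde t_{i^\star}-c_{i^\star},\,y(\tilde{\boldsymbol t}),\,\nu\}\big],$$

where the last step uses (FC) and $\nu\ge0$.

The favored-agent mechanism attains this bound. To see this, condition on $\tilde{\boldsymbol t}_{-i^\star}$. In case (i) we have $y\le\nu$, so the last maximum has conditional expectation $\mathbb E[\max\{\tilde t_{i^\star}-c_{i^\star},\nu\}]$. As $h_{i^\star}(\nu)=0$, this equals $\mathbb E[\tilde t_{i^\star}]$, which is the mechanism's conditional expected payoff. In case (ii) we have $y\ge\nu$, so the maximum equals the mechanism's payoff by (2). $\blacksquare$

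**Proof of Proposition 1.** Fix $\boldsymbol t\in\mathcal T$. We show that $\pi(\boldsymbol t)=\pi^\star(\boldsymbol t)$.

*Step 1 (Room to move the threshold).* Set $\mathcal J=(\nu^\star,\nu^\star+\eta)$ for type (i) and $\mathcal J=(\nu^\star-\eta,\nu^\star)$ for type (ii). Here $\eta\in(0,\min_ic_i)$ is so small that $\mathcal J\subseteq(\alpha,\beta_{i^\star})$ and that $\mathcal J$ contains none of the finitely many numbers $t_i-c_i$. Pick $a<b$ in $\mathcal J$. As $\alpha<a<b<\beta_{i^\star}$, there is $\boldsymbol u\in\mathcal B$ with

$$u_j<a<u_{i^\star}<b\qquad\forall j\ne i^\star.\tag{5}$$

For every $i\in\mathcal I$ we have $u_i-c_i<b-\eta<\inf\mathcal J$. Hence $y$ takes no value in $\mathcal J$ on the finite set $\mathcal G=\prod_i\{u_i,t_i\}$. On $\mathcal G$, case (i) therefore applies exactly when $y\le\inf\mathcal J$, both for the threshold $\nu^\star$ and for any threshold in $\mathcal J$. Thus, replacing $\nu^\star$ by any $\nu\in\mathcal J$ does not change the mechanism on $\mathcal G$.

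*Step 2 (Bayesian optimality for small $\varepsilon$).* For $\varepsilon\in[0,1]$, define a product distribution on $\mathcal G$ by

$$\mathbb P_\varepsilon=\bigotimes_{i\in\mathcal I}\big((1-\varepsilon)\delta_{u_i}+\varepsilon\delta_{t_i}\big).$$

Under $\mathbb P_\varepsilon$ and for $\nu\in\mathcal J$, the functions in Lemma 1 are

$$h_i(\nu)=(1-\varepsilon)(\nu-u_i)+\varepsilon\big(\max\{t_i-c_i,\nu\}-t_i\big).$$

By (5), and since $\mathcal B$ is open, there is $\varepsilon_0\in(0,1]$ such that for all $\varepsilon\in[0,\varepsilon_0]$ the mean $(1-\varepsilon)\boldsymbol u+\varepsilon\boldsymbol t$ of $\mathbb P_\varepsilon$ lies in $\mathcal B$ and

$$h_{i^\star}(a)<0<h_{i^\star}(b),\qquad h_j(a)>0\quad\forall j\ne i^\star.$$

For each such $\varepsilon$, continuity yields $\nu\in(a,b)$ with $h_{i^\star}(\nu)=0$, and monotonicity gives $h_j(\nu)>0$ for $j\ne i^\star$. Also, $\nu>\alpha\ge0$. Lemma 1 and Step 1 now imply that $\mathbb E_{\mathbb P_\varepsilon}[\pi]\le\mathbb E_{\mathbb P_\varepsilon}[\pi^\star]$. The reverse inequality holds by assumption.

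*Step 3 (Passing to $\varepsilon=1$).* For $S\subseteq\mathcal I$, let $\boldsymbol t^S$ be the scenario that agrees with $\boldsymbol t$ on $S$ and with $\boldsymbol u$ elsewhere. Then

$$F(\varepsilon)=\mathbb E_{\mathbb P_\varepsilon}[\pi-\pi^\star]=\sum_{S\subseteq\mathcal I}\varepsilon^{|S|}(1-\varepsilon)^{I-|S|}\big(\pi(\boldsymbol t^S)-\pi^\star(\boldsymbol t^S)\big)$$

is a polynomial in $\varepsilon$. By Step 2 it vanishes on $[0,\varepsilon_0]$, so it is identically zero. In particular, $\pi(\boldsymbol t)-\pi^\star(\boldsymbol t)=F(1)=0$. $\blacksquare$

**Proof of Theorem 1.** (a) As $\delta_{\underline{\boldsymbol t}}\in\mathcal P$, inequality (1) gives $z^\star\le\underline t_{i^\star}$. By (2), $\pi^\star(\boldsymbol t)\ge\min\{t_{i^\star},\nu^\star\}\ge\underline t_{i^\star}$ in every scenario, so the mechanism attains this bound.

(b) Proposition 1 with $\mathcal B=\prod_i(\underline t_i,\overline t_i)$ gives the payoff equivalence property. Together with (a), this implies Pareto robust optimality. $\blacksquare$

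**Proof of Theorem 2.** (a) As $\delta_{\underline{\boldsymbol\mu}}\in\mathcal P$, inequality (1) gives $z^\star\le\underline\mu_{i^\star}$. Since $\nu^\star\ge\overline t_{i^\star}$, (2) shows that $\pi^\star(\boldsymbol t)\ge t_{i^\star}$ in every scenario. Thus $\mathbb E_{\mathbb P}[\pi^\star]\ge\underline\mu_{i^\star}$ for all $\mathbb P\in\mathcal P$.

(b) Let $(\boldsymbol p,\boldsymbol q)\in\mathcal X$ weakly dominate the mechanism. Set $m_i=\underline\mu_i+\gamma$ for all $i$, with $\gamma>0$ so small that $\boldsymbol m\in\mathcal M$. Then

$$\pi(\boldsymbol m)\le\max_im_i=m_{i^\star}\le\pi^\star(\boldsymbol m).$$

For any $\boldsymbol t\in\mathcal T$, the mixture $(1-\lambda)\delta_{\boldsymbol m}+\lambda\delta_{\boldsymbol t}$ lies in $\mathcal P$ for small $\lambda>0$ because $\mathcal M$ is open. Weak dominance under this mixture forces $\pi(\boldsymbol t)\ge\pi^\star(\boldsymbol t)$. Hence $\mathbb E_{\mathbb P}[\pi]\ge\mathbb E_{\mathbb P}[\pi^\star]$ for every $\mathbb P\in\mathcal P_0(\mathcal T)$.

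Since $\max_i\underline t_i<\underline\mu_{i^\star}<\overline t_{i^\star}=\nu^\star$, Proposition 1 applies with $\mathcal B=\prod_i(\underline t_i,\overline t_i)$ and yields $\pi=\pi^\star$. Together with (a), this implies Pareto robust optimality. $\blacksquare$

**Proof of Theorem 3.** (a) Again $\delta_{\underline{\boldsymbol\mu}}\in\mathcal P$, so $z^\star\le\underline\mu_{i^\star}$ by (1). Fix $\mathbb P\in\mathcal P$, and let $\rho$ be the probability of case (i). This event depends only on $\tilde{\boldsymbol t}_{-i^\star}$ and is therefore independent of $\tilde t_{i^\star}$. By (2),

$$\mathbb E_{\mathbb P}[\pi^\star]\ge\rho\,\mathbb E_{\mathbb P}[\tilde t_{i^\star}]+(1-\rho)\,\nu^\star\ge\underline\mu_{i^\star}.$$

(b) The set $\mathcal P$ contains every product distribution on $\mathcal T$ with mean in $\mathcal M$. Proposition 1 with $\mathcal B=\mathcal M$ thus gives the payoff equivalence property. Together with (a), this implies Pareto robust optimality. $\blacksquare$
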